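\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\top}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{The Boundary of the Lazy Regime for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
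We determine the Gaussian initialization scales for which a fully connected network of any fixed depth, trained by gradient flow, stays lazy as its width $m$ tends to infinity. Li, Luo and Zhou (arXiv:2404.04859) gave the sufficient condition $\lim\log\kappa/\log m>0$ on the output scale $\kappa$, together with width requirements involving the least eigenvalue of the limiting Gram matrices. That eigenvalue tends to zero when the pre-activations are small and the inputs are linearly dependent. We remove every condition on it and show that the regime is decided by one number, $\delta=(y^\T K^{-1}y)^{1/2}/\hat\kappa$. Here $y$ is the label vector, $K$ is the normalized feature kernel, and $\hat\kappa\ge\kappa$ is a modified output scale. If $\delta$ is below an inverse power of $\log m$, the Gram matrix is stable for all time, the loss decays exponentially, and we find the displacement of every layer up to constant factors. Otherwise some hidden layer moves, in relative operator norm, by at least an inverse power of $\log m$. The logarithms disappear when the least eigenvalue stays bounded below. The resulting phase boundary is explicit, and it depends on the degree of the polynomials that interpolate the data.
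\end{abstract}

\section{Introduction}

The same neural network (NN), trained on the same data, may act as a linear model or learn new features, according to the size of its initial weights. The first behavior is known as lazy training \cite{chizat} and is described by the Neural Tangent Kernel (NTK) \cite{jacot}. The second includes the mean-field and condensed regimes \cite{mei,luo}. A phase diagram records which initialization scales lead to which behavior.

Li, Luo and Zhou \cite{llz} studied this question for NNs with $L$ hidden layers of width $m$, where layer $l$ is initialized with variance $\beta_l^2$. Put $\alpha_l=\sqrt m\beta_l$ and $\kappa=\prod_{l=1}^{L+1}\alpha_l$. Their main theorem states that if $\lim\log\kappa/\log m>0$ and the width is large enough, then the loss decays exponentially and the relative change of each layer tends to zero. For a fixed sample, the width requirement amounts to $m\gtrsim\lambda_\cS^{-2}$ and $\kappa\ge\lambda_\cS^{-2}m^{-o(1)}$, where $\lambda_\cS$ is the least eigenvalue of the normalized limiting Gram matrices.

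This requirement is a real restriction, because $\lambda_\cS$ depends on $m$. When all pre-activations are small, the network is almost linear in its input. If there are more samples than input dimensions, $\lambda_\cS$ then tends to zero, possibly like a high power of $1/m$. In that case a large $\kappa$ alone does not suffice for lazy training (Remark~\ref{rem:example}).

We find the boundary of the lazy regime for all such initializations. Let $\hat\kappa$ be obtained from $\kappa$ by replacing $\alpha_{L+1}$ with $\max\{\alpha_{L+1},\min_{l\le L}\alpha_l\}$. Theorem~\ref{thm} improves the main theorem of \cite{llz} in four ways.
\begin{enumerate}
\item \emph{No eigenvalue condition.} It suffices that $\hat\kappa$ exceed $(y^\T K^{-1}y)^{1/2}$ by a power of $\log m$. The latter quantity is at most of order $\lambda_\cS^{-1/2}$, and no relation between $m$ and $\lambda_\cS$ is required.
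\item \emph{A larger region.} Since $\hat\kappa$ replaces $\kappa$, convergence is also proved for schemes with $\kappa\to0$, in which only the output layer moves appreciably.
\item \emph{Exact rates.} We give matching upper and lower bounds for the displacement of every layer.
\item \emph{A converse.} When the condition fails, some hidden layer moves by at least an inverse power of $\log m$, and by a constant if $\lambda_\cS$ is bounded below.
\end{enumerate}
The boundary can be computed. Let $\bar\eps$ be the largest pre-activation scale, truncated at one. Let $q$ be the least degree of a polynomial without constant term that interpolates the data. If the Taylor coefficients of the activation of orders $1,\dots,q$ are nonzero, the boundary is
\[
\lim_{m\to\infty}\frac{\log(\hat\kappa\,\bar\eps^{\,q-1})}{\log m}=0 .
\]
Proposition~\ref{prop:labels} gives the formula for general activations. For instance, take $L=1$, $q=2$ and $\beta_1=\beta_2=m^{-\gamma}$. Then $\kappa\to\infty$ for $\gamma<1/2$, the hypotheses of \cite{llz} require $\gamma\le1/6$, and the boundary lies at $\gamma=1/3$.

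The proof has three steps. We first whiten each layer by its own limiting kernel, which gives a vector-valued network with well-conditioned Gram matrices. We then bound the length of the trajectory by an $\ell^1$ estimate that does not involve the condition number. Finally, the whitened activations grow like polynomials, so a single large neuron could destroy the linearization. We exclude this for all time by combining Gaussian concentration with the permutation symmetry of the neurons.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} develops the tools and ends with the theorem. Section~\ref{sec:conclusion} concludes, and the appendices contain the remaining proofs.

\section{Related Works}\label{sec:related}

Phase diagrams for two-layer NNs were obtained by Luo et al.\ \cite{luo} for ReLU and by Chen et al.\ \cite{chen} for smooth activations. They contain an area, called $w$-lazy in \cite{chen}, in which only the output layer moves. Our scale $\hat\kappa$ extends this area to every depth. The analysis in \cite{chen} treats the least eigenvalue as being of order one. The three-layer diagram of Zhou et al.\ \cite{zhou} is empirical. The closest work is \cite{llz}, whose model and normalization we adopt, although we use none of its results.

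Convergence of deep NNs near initialization is proved in \cite{du,nguyen,bombari,banerjee}, under conditions that involve a least eigenvalue. These works seek good dependence on the sample size, which we keep fixed. Zhou et al.\ \cite{zhou26} obtain excess risk bounds for deep ReLU NNs without assuming that the Gram matrix is positive definite. Boix-Adser\`a and Littwin \cite{boix} give tight conditions for the NTK approximation of a general rescaled model up to a given time. Yang and Hu \cite{yanghu} classify stable parametrizations over finitely many steps, with pre-activations of order one. To our knowledge, the boundary for arbitrary layerwise scales and infinite training time has not been determined before.

Several of our ingredients have precedents. Arora et al.\ \cite{arora} used $y^\T K^{-1}y$ to bound the movement of two-layer ReLU NNs, at a width polynomial in the inverse least eigenvalue. The grading of a kernel matrix by polynomial degree is known from the flat limit \cite{barthelme}; see \cite{panigrahi,murray} for small eigenvalues and power series of the NTK. Path length bounds free of the condition number are proved for quadratic objectives in \cite{gupta}, and Lemma~\ref{lem:ode} is a perturbed form of that observation. The treatment of back-propagation at initialization uses Gaussian conditioning as in \cite{bolthausen,yang}.

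\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\odot$ the Hadamard product. For a matrix $Z$, let $Z_p$ be its $p$-th row, viewed as a column vector, and put
\[
\|Z\|_m=|Z|/\sqrt m,\qquad \|Z\|_\infty=\max_p|Z_p| .
\]
Inside an expectation or variance, $g$ is a standard Gaussian vector. Unless stated otherwise, constants $c,C>0$ depend only on the activation, the depth, the sample and the number $\bar\gamma$ in Assumption~\ref{ass:scale}. We write $A\asymp B$ if $cB\le A\le CB$, using the semidefinite order $\preceq$ for matrices. The width $m$ is always taken sufficiently large.

Throughout, $N$ is a large constant, fixed in Appendix~\ref{app:flat}, and $\rho$ is a parameter with
\begin{equation}\label{eq:rho}
\log m\le\rho\le m^{1/(4N)} .
\end{equation}
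An event is \emph{negligible} if its probability is at most $m^Ce^{-c\rho^2}$. For large $m$ this is less than $e^{-\rho}$.

\subsection{Problem Setup}
The network is
\[
x^{[0]}=x\in\R^d,\qquad x^{[l]}=\sigma(W^{[l]}x^{[l-1]})\in\R^m\quad(l\in[L]),\qquad f_\theta(x)=a^\T x^{[L]} .
\]
We set $W^{[L+1]}=a$. At initialization all weights are independent, and those of $W^{[l]}$ have law $\mathcal N(0,\beta_l^2)$. For a sample $\cS=\{(x_i,y_i)\}_{i=1}^n$, let $X\in\R^{n\times d}$ have rows $x_i$. Put $f=(f_\theta(x_i))_i$, $e=f-y$ and $R_\cS=|e|^2/(2n)$. The parameters follow the gradient flow $\dot\theta=-\nabla R_\cS(\theta)$, which exists for all time because $\int_0^t|\dot\theta|\le(tR_\cS(\theta(0)))^{1/2}$. With the Gram matrix $G_{ij}=\langle\nabla_\theta f_\theta(x_i),\nabla_\theta f_\theta(x_j)\rangle$, we have
\begin{equation}\label{eq:loss}
\frac{d}{dt}R_\cS=-\frac1{n^2}e^\T Ge\le-\frac2n\lambda_{\min}(G)R_\cS .
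\end{equation}

As in \cite{llz}, define
\[
\alpha_l=\sqrt m\beta_l,\qquad\kappa=\prod_{l=1}^{L+1}\alpha_l,\qquad\eps_l=\frac1{\sqrt m}\prod_{k=1}^l\alpha_k\quad(l\in[L]).
\]
The number $\eps_l$ is the scale of the pre-activations in layer $l$. Put $\bar\eps_l=\min\{\eps_l,1\}$ and $\bar\eps=\max_l\bar\eps_l$. We also need
\[
\alpha_*=\min_{l\in[L]}\alpha_l,\quad\hat\alpha_l=\max\{\alpha_l,\alpha_*\},\quad\hat\kappa=\prod_{l=1}^{L+1}\hat\alpha_l,\quad\nu=\frac\kappa{\hat\kappa},\quad\omega_l=\frac{\alpha_*^2}{\hat\alpha_l^2}.
\]
Only the output layer can have $\hat\alpha_l\neq\alpha_l$. The definitions give
\begin{equation}\label{eq:omega}
0<\nu,\omega_l\le1,\qquad\max_{l\in[L]}\omega_l=1,\qquad\max\{\nu,\omega_{L+1}\}=1 .
\end{equation}

\subsection{Activation Functions and Input Samples}
\begin{assumption}\label{ass:act}
The function $\sigma$ is real analytic, $\sigma(0)=0$, $\sigma'(0)=1$, and $\sigma',\sigma''$ are bounded. The limits $\sigma'(-\infty)$ and $\sigma'(+\infty)$ exist and are different.
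\end{assumption}
\begin{assumption}\label{ass:data}
The sample is fixed, and its inputs are nonzero and pairwise non-parallel.
\end{assumption}
\begin{assumption}\label{ass:scale}
There is $\bar\gamma$ such that $m^{-\bar\gamma}\le\beta_l\le m^{\bar\gamma}$ for all $l\in[L+1]$.
\end{assumption}
For a fixed sample these follow from the assumptions of \cite{llz}. They are in force for the rest of the paper.

\section{Technique Overview and Main Results}\label{sec:main}

The theorem is stated in Section~\ref{sec:statement}. We first introduce the objects that appear in it and the propositions on which it rests.

\subsection{Normalized Limiting Gram Matrices}
Write $\sigma_\eps(z)=\sigma(\eps z)/\eps$, applied entrywise, and $\mu_k=\sigma^{(k)}(0)/k!$.

\begin{definition}
Let $K_0=XX^\T$. For $l\in[L]$ and $z\sim\mathcal N(0,K_{l-1})$, let
\[
K_l=\E\,\sigma_{\eps_l}(z)\sigma_{\eps_l}(z)^\T,\qquad\widetilde I_l=\E\,\sigma'(\eps_lz)\sigma'(\eps_lz)^\T .
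\]
Put $K=K^{[L+1]}=K_L$ and
\[
K^{[l]}=K_{l-1}\odot\widetilde I_l\odot\cdots\odot\widetilde I_L\quad(l\in[L]),\qquad G^\infty=\sum_{l=1}^{L+1}\frac{\kappa^2}{\alpha_l^2}K^{[l]} .
\]
Finally, let $S_0=X$ and $S_l=K_l^{1/2}$ for $l\in[L]$.
\end{definition}

These are the kernels of \cite{llz}, where $\lambda_\cS=\min_l\lambda_{\min}(K^{[l]})$. The following description, proved in Appendix~\ref{app:kernel}, is uniform in the scales.

\begin{proposition}\label{prop:kernel}
There is an integer $Q\ge2$ with $\mu_Q\ne0$ such that, for all $\eps_1,\dots,\eps_L>0$ and $l\in[L]$, we have $K_{l-1}^{\odot Q}\succeq cI$ and
\begin{equation}\label{eq:graded}
K_l\asymp P_l:=\sum_{k=1}^Q\mu_k^2\,\bar\eps_l^{\,2k-2}K_{l-1}^{\odot k}.
\end{equation}
For $v\in\R^n$, the function $\phi(g)=v\cdot\sigma_{\eps_l}(S_{l-1}g)$ satisfies
\begin{equation}\label{eq:phi}
\Var\phi(g)\asymp v^\T K_lv,\qquad|\partial^j\phi(g)|\le C(v^\T K_lv)^{1/2}(1+|g|)^{Q+1}
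\end{equation}
for $j=0,1$, and also for $j=2$ if $\eps_l\le1$.
\end{proposition}

Since $\mu_1=1$, \eqref{eq:graded} gives $K_l\succeq cK_{l-1}$ and $K_l\succeq c\bar\eps_l^{\,2Q-2}I$. Hence
\begin{equation}\label{eq:floor}
c\,(K_0+\bar\eps^{\,2Q-2}I)\preceq K\preceq CI .
\end{equation}
In particular, $\lambda_{\min}(K)$ is bounded below if $\bar\eps$ is, or if the inputs are linearly independent.

We measure vectors by $\|v\|_K=(v^\T K^{-1}v)^{1/2}$. To compute $\|y\|_K$, define $\chi_k\ge0$ by
\[
p_l(z)=\sum_{k=1}^Q\mu_k^2\,\bar\eps_l^{\,2k-2}z^k,\qquad p_L\circ\cdots\circ p_1(z)=\sum_{k=1}^{Q^L}\chi_k^2z^k .
\]
Let $E_k$ be the range of $K_0^{\odot k}$. It consists of the vectors of values at $x_1,\dots,x_n$ of the homogeneous polynomials of degree $k$. For $y\ne0$, put
\[
\chi(y)=\max\Big\{\min_{k\in\mathcal I}\chi_k:\ \mathcal I\subset[Q^L],\ y\in\sum_{k\in\mathcal I}E_k\Big\},\qquad q=\min\{k:y\in E_1+\dots+E_k\}.
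\]
Note that $q\le Q$, because $E_Q=\R^n$.

\begin{proposition}\label{prop:labels}
If $y\neq0$, then $\|y\|_K\asymp1/\chi(y)$ and $\chi(y)\le C\bar\eps^{\,q-1}$. If also $\mu_1\cdots\mu_q\ne0$, then $\chi(y)\asymp\bar\eps^{\,q-1}$.
\end{proposition}
\begin{proof}
Each $p_l$ lies coefficientwise between $z$ and $\bar\eps^{-2}\sum_{k\le Q}\mu_k^2(\bar\eps^2z)^k$. Therefore $\chi_k\le C\bar\eps^{\,k-1}$ for all $k$, and $\chi_k\ge|\mu_k|\bar\eps^{\,k-1}$ for $k\le Q$. Every admissible $\mathcal I$ contains some $k\ge q$, and both $\{Q\}$ and $[q]$ are admissible. This proves that $\chi(y)>0$ and gives the stated bounds on it.

By the Schur product theorem, Hadamard powers preserve the order of positive semidefinite matrices. Iterating \eqref{eq:graded} thus gives $v^\T Kv\asymp\sum_k\chi_k^2|v_{(k)}|^2$, where $v_{(k)}$ is the orthogonal projection of $v$ on $E_k$. Recall that $\|y\|_K=\sup_{v\ne0}y\cdot v/(v^\T Kv)^{1/2}$. For an optimal $\mathcal I$,
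\[
|y\cdot v|\le C\sum_{k\in\mathcal I}|v_{(k)}|\le C(v^\T Kv)^{1/2}/\chi(y).
\]
Conversely, let $v$ be the component of $y$ orthogonal to all $E_k$ with $\chi_k>\chi(y)$. Then $v\neq0$, $y\cdot v=|v|^2$ and $v^\T Kv\le C\chi(y)^2|v|^2$. The constants are uniform because there are finitely many index sets.
\end{proof}

\subsection{Whitened Outputs and Gram Matrices}
\begin{definition}[Whitened NN]
Let $V_l=W^{[l]}/\hat\alpha_l$, $V=(V_1,\dots,V_{L+1})$ and $\bar a=\sqrt mV_{L+1}$. Put $\Phi_l(g)=S_l^{-1}\sigma_{\eps_l}(S_{l-1}g)$ and
\[
H_0=\sqrt m\,I_d,\qquad Z_l=V_lH_{l-1},\qquad H_{l,p}=\Phi_l(Z_{l,p})\quad(l\in[L]),\qquad F=\frac1mH_L^\T\bar a .
\]
\end{definition}

By induction, the $m\times n$ matrix of pre-activations of layer $l$ is $\eps_lZ_lS_{l-1}^\T$, and the matrix of activations is $\eps_lH_lS_l$. Hence $f=\hat\kappa S_LF$. At time zero, $V_1,\dots,V_L$ have $\mathcal N(0,1/m)$ entries, and $\bar a=\nu\xi$ with $\xi\in\R^m$ standard Gaussian.

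Proposition~\ref{prop:kernel} gives
\begin{equation}\label{eq:Phi}
\E\,\Phi_l(g)\Phi_l(g)^\T=I,\qquad|\partial^j\Phi_l(g)|\le C(1+|g|)^{Q+1},
\end{equation}
for the same values of $j$ as in \eqref{eq:phi}. Moreover, for unit vectors $v$,
\begin{equation}\label{eq:poincare}
\E|\partial\Phi_l^\T v|^2\ge c,\qquad\E(v\cdot\Phi_l)^2|\partial\Phi_l^\T v|^2\ge c .
\end{equation}
To see this, apply the Gaussian Poincar\'e inequality $\Var\psi\le\E|\nabla\psi|^2$ to $\phi=v\cdot\Phi_l$ and to $\phi|\phi|$. We have $\Var\phi\ge c$ by \eqref{eq:phi}. The inequality $\big|z|z|-z'|z'|\big|\ge\frac12(z-z')^2$, applied to two independent copies of $\phi$, gives $\Var(\phi|\phi|)\ge\frac12(\Var\phi)^2$.

Back-propagation of a matrix $Y\in\R^{m\times n}$ is defined by
\begin{equation}\label{eq:back}
Y_L=Y,\quad B_{l,p}=\partial\Phi_l(Z_{l,p})^\T Y_{l,p},\quad Y_{l-1}=V_l^\T B_l,\quad\cB_l[Y]=\frac1mB_lH_{l-1}^\T .
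\end{equation}
Thus $\cB_l[Y]=\nabla_{V_l}\frac1m\langle Y,H_L\rangle$ for fixed $Y$. The linear maps $J_lv=\nabla_{V_l}(v\cdot F)$ are
\[
J_lv=\cB_l[\bar av^\T]\quad(l\in[L]),\qquad J_{L+1}v=H_Lv/\sqrt m .
\]
Put $r=S_L^{-1}e/\hat\kappa=F-S_L^{-1}y/\hat\kappa$ and $\cK=\hat\kappa^2K/(n\alpha_*^2)$. The gradient flow becomes
\begin{equation}\label{eq:flow}
u=\cK r,\qquad\dot V_l=-\omega_lJ_lu,\qquad\dot r=-Mu,\qquad M=\sum_{l=1}^{L+1}\omega_lJ_l^\T J_l .
\end{equation}
The Gram matrices are
\begin{equation}\label{eq:gram}
G=\frac{\hat\kappa^2}{\alpha_*^2}S_LMS_L,\quad G^\infty=\frac{\hat\kappa^2}{\alpha_*^2}S_LM_\infty S_L,\quad M_\infty=\omega_{L+1}I+\nu^2\sum_{l=1}^L\omega_lS_L^{-1}K^{[l]}S_L^{-1}.
\end{equation}

Let $\cL_l(A)=\E\,\partial\Phi_l^\T A\,\partial\Phi_l$. Since $\partial\Phi_l(g)=S_l^{-1}\diag(\sigma'(\eps_lS_{l-1}g))S_{l-1}$, we have $\cL_l(S_lAS_l)=S_{l-1}^\T(A\odot\widetilde I_l)S_{l-1}$. Consequently
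\begin{equation}\label{eq:trace}
\tr\cL_l\cdots\cL_L(vv^\T)=v^\T S_L^{-1}K^{[l]}S_L^{-1}v .
\end{equation}
By \eqref{eq:Phi} and \eqref{eq:poincare}, $\tr\cL_l(A)\asymp\tr A$ for $A\succeq0$. With \eqref{eq:omega}, this shows that
\begin{equation}\label{eq:Minf}
K^{[l]}\asymp K\quad(l\in[L+1]),\qquad M_\infty\asymp I .
\end{equation}
All the ill-conditioning is now in the constant matrix $\cK$.

\subsection{Whitened Gram Matrices at Initial Stage}
A superscript $0$ denotes a value at $t=0$. Let $\Sigma_l=H_l^\T H_l/m$. Let $\cY$ be the space of $m\times n$ matrices whose columns lie in the span of $\xi$ and the columns of $H_L^0$. The next proposition is proved in Appendix~\ref{app:init}.

\begin{proposition}\label{prop:init}
Outside a negligible event, the following hold at $t=0$ for all $l\in[L]$.
\begin{enumerate}
\item[(I1)] $\|V_l\|$ and $\|\xi\|_m$ lie in $[\frac12,3]$, $\|Z_l\|_\infty\le\rho$, $\|\Sigma_l-I\|\le Cm^{-1/3}$ and $|F|\le C\nu m^{-1/3}$.
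\item[(I2)] For every $\tau\in(0,1]$, at most $Cm(\tau+m^{-1/3})$ entries of $Z_lS_{l-1}^\T$ lie in $[-\tau,\tau]$.
\item[(I3)] For every $Y\in\cY$, $\|Y_l\|_m+|\cB_l[Y]|\le C\|Y\|_m$. Each $x$ in the column space of $Y_l$ satisfies $\|x\|_\infty\le C\rho^{Q+1}\|x\|_m$ and $\frac1m\sum_px_p^4\le C\|x\|_m^4$.
\item[(I4)] $\|M-M_\infty\|\le Cm^{-1/3}$.
\item[(I5)] $\|\cB_l[(b_1\xi+b_2H_Lv)v^\T]\|\ge c(|b_1|+|b_2|)$ for all unit $v\in\R^n$ and $b_1,b_2\in\R$.
\end{enumerate}
\end{proposition}

Let $\Omega_0$ be the set of initializations that satisfy (I1)--(I5). It is invariant under relabeling the neurons of any hidden layer.

\subsection{Length of the Trajectory}
Choose an orthogonal $O$ with $OM_\infty^{1/2}\cK M_\infty^{1/2}O^\T=\diag(\lambda_j)$, and put $\mathsf P=OM_\infty^{-1/2}$. Then $\lambda_j>0$ and $\mathsf PM_\infty\cK\mathsf P^{-1}=\diag(\lambda_j)$. By \eqref{eq:Minf}, $\mathsf P$ and $\mathsf P^{-1}$ have bounded norms.

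\begin{lemma}\label{lem:ode}
There is a constant $\eta_0>0$ such that, if $\dot x=-A\cK x+h$ on $[0,t]$, where $A$ and $h$ are continuous and $\|A-M_\infty\|\le\eta_0$, then
\[
\int_0^t|\cK x|\le C\Big(|x(0)|+\int_0^t|h|\Big).
\]
\end{lemma}
\begin{proof}
Let $z=\mathsf Px$ and $\tilde h=h-(A-M_\infty)\cK x$. Almost everywhere, $\frac d{dt}|z_j|\le-\lambda_j|z_j|+|(\mathsf P\tilde h)_j|$. Also $\sum_j\lambda_j|z_j|\asymp|\mathsf PM_\infty\cK x|\asymp|\cK x|$. Summing over $j$ and integrating gives $\int|\cK x|\le C(|x(0)|+\int|h|+\eta_0\int|\cK x|)$. Take $\eta_0=1/(2C)$.
\end{proof}

We compare \eqref{eq:flow} with the linear flow $r^\circ(t)=e^{-tM_\infty\cK}r(0)$, $u^\circ=\cK r^\circ$. Its length is measured by the concave nondecreasing function
\begin{equation}\label{eq:s}
s(t)=\sum_{j=1}^n|(\mathsf Pr(0))_j|(1-e^{-\lambda_jt})\asymp\int_0^t|u^\circ| .
\end{equation}

\begin{definition}
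A parameter $V$ is \emph{$\zeta$-regular} if there is $\Lambda\ge1$ such that $\|H_L-H_L^0\|_m\le\zeta/\Lambda$ and, for all $l\in[L]$,
\[
|\cB_l[Y]|\le\Lambda\|Y\|_m\quad(Y\in\R^{m\times n}),\qquad|\cB_l[Y]-\cB_l^0[Y]|\le\zeta\|Y\|_m\quad(Y\in\cY).
\]
\end{definition}

\begin{proposition}\label{prop:length}
There is a constant $\zeta_0\in(0,1)$ such that the following holds on $\Omega_0$, for $m^{-1/3}\le\zeta\le\zeta_0$ and $t\in(0,\infty]$. Suppose that $s(t)\le\zeta$ and that $V$ is $\zeta$-regular on $[0,t)$. Then $\int_0^t|u|\le Cs(t)$, and on $[0,t)$ we have $\|J_l\|\le C$ and $\|M-M_\infty\|\le C\zeta$. Moreover,
\begin{equation}\label{eq:move}
\sup_{[0,t)}|V_l-V_l^0|\asymp\begin{cases}\omega_l\,s(t)\,(\nu+s(t)),&l\in[L],\\ \omega_{L+1}\,s(t),&l=L+1,\end{cases}
\end{equation}
and \eqref{eq:move} also holds in operator norm. The constants do not depend on $\zeta$.
\end{proposition}

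The proof is in Appendix~\ref{app:length}.

\subsection{Lazy Regime}
Define
\begin{equation}\label{eq:delta}
\delta=\frac{\|y\|_K}{\hat\kappa},\qquad\hat\delta=\frac{\|e(0)\|_K}{\hat\kappa}=|r(0)| .
\end{equation}
The first number is deterministic. On $\Omega_0$ we have $|\hat\delta-\delta|\le C\nu m^{-1/3}$.

Let $\bar s$ be defined as $s$ in \eqref{eq:s}, with $-S_L^{-1}y/\hat\kappa$ in place of $r(0)$. Then $c\delta\le\bar s(\infty)\le C_0\delta$ for a constant $C_0$, and $|s-\bar s|\le Cm^{-1/3}$ on $\Omega_0$. Given a level $\delta_*\ge m^{-1/4}$, define the \emph{deterministic} time
\[
T=\sup\{t:\bar s(t)\le C_0\delta_*\}\in(0,\infty].
\]
On $\Omega_0$ it satisfies
\begin{equation}\label{eq:T}
s(T)\le C\delta_*,\qquad\begin{cases}T=\infty\text{ and }s(T)\asymp\hat\delta,&\text{if }\delta\le\delta_*,\\ s(T)\ge c\delta_*,&\text{if }\delta>\delta_*.\end{cases}
\end{equation}
It remains to show that the trajectory is regular up to time $T$. By \eqref{eq:floor}, the next two propositions cover all scales. They are proved in Appendices~\ref{app:ball} and~\ref{app:flat}.

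\begin{proposition}\label{prop:ball}
For all $\lambda_0,\zeta>0$ there is $\varsigma>0$ such that, for large $m$, the following holds on $\Omega_0$. If $\lambda_{\min}(K)\ge\lambda_0$, then every $V$ with $|V-V^0|\le\varsigma$ is $\zeta$-regular.
\end{proposition}

\begin{proposition}\label{prop:flat}
Suppose that $\eps_l\le1$ for all $l\in[L]$. Fix $\zeta\in(0,\zeta_0]$ and take $\delta_*=\rho^{-N}$. For large $m$, outside a negligible event, $V(t)$ is $\zeta$-regular for all $t<T$.
\end{proposition}

We measure the displacement of layer $l$ by
\[
D_l=\sup_{t\ge0}\frac{|W^{[l]}(t)-W^{[l]}(0)|}{\|W^{[l]}(0)\|}.
\]
The relative distance of \cite{llz} has the Frobenius norm in the denominator. With probability $1-Ce^{-cm}$, its supremum over time is of order $D_l$ for $l\in\{1,L+1\}$ and of order $D_l/\sqrt m$ for the square layers. Thus $D_l\to0$ is the stronger requirement. The operator norm is the natural normalization for a converse, since an update of low rank can change the features while remaining small in relative Frobenius norm \cite{spectral}.

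\subsection{Statement of the Theorem}\label{sec:statement}
\begin{theorem}\label{thm}
Suppose Assumptions~\ref{ass:act}--\ref{ass:scale} hold, and fix $\eta\in(0,1)$. There is a constant $N$ such that, for all large $m$ and each $\rho$ satisfying \eqref{eq:rho}, the following holds with probability at least $1-e^{-\rho}$, where $\delta_*=\rho^{-N}$.
\begin{enumerate}
\item[(a)] If $\delta\le\delta_*$, then for all $t\ge0$,
\begin{gather}
(1-\eta)G^\infty\preceq G(\theta(t))\preceq(1+\eta)G^\infty,\label{eq:stable}\\
R_\cS(\theta(t))\le\exp\Big(-\frac{2(1-\eta)}n\lambda_{\min}(G^\infty)\,t\Big)R_\cS(\theta(0)),\label{eq:decay}
\end{gather}
and the displacements satisfy
\begin{equation}\label{eq:rates}
D_l\asymp\omega_l\,\hat\delta\,(\nu+\hat\delta)\quad(l\in[L]),\qquad D_{L+1}\asymp\omega_{L+1}\,\hat\delta/\nu .
\end{equation}
\item[(b)] If $\delta>\delta_*$, then
\[
D_l\ge c\,\omega_l\,\delta_*(\nu+\delta_*)\quad(l\in[L]),\qquad D_{L+1}\ge c\,\omega_{L+1}\,\delta_*/\nu .
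\]
In particular, $\max_{l\in[L]}D_l\ge c\delta_*^2$.
\end{enumerate}
If $\lambda_{\min}(K)\ge\lambda_0$ for a fixed $\lambda_0>0$, then $\delta_*$ may instead be taken to be a positive constant, depending also on $\eta$ and $\lambda_0$. All statements remain true with the operator norm in the numerator of $D_l$.
\end{theorem}

Call a set of layers \emph{lazy} if their displacements $D_l$ tend to zero in probability. Call it \emph{polynomially lazy} if, for some $b>0$, they are at most $m^{-b}$ with probability tending to one.

\begin{corollary}[Phase diagram]\label{cor}
Let $y\ne0$.
\begin{enumerate}
\item[(i)] Suppose that $\log\beta_l/\log m$ converges for each $l$. The hidden layers are polynomially lazy if and only if
\[
\lim_{m\to\infty}\frac{\log(\hat\kappa\,\chi(y))}{\log m}>0 .
\]
All $L+1$ layers are polynomially lazy if and only if this holds with $\kappa$ in place of $\hat\kappa$.
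\item[(ii)] Suppose that $\lambda_{\min}(K)$ is bounded below. The hidden layers are lazy if and only if $\hat\kappa\to\infty$. All $L+1$ layers are lazy if and only if $\kappa\to\infty$.
\end{enumerate}
Whenever one of these criteria is met, \eqref{eq:stable}--\eqref{eq:rates} hold with probability tending to one, and the ratio $\hat\delta/(\delta+\nu m^{-1/2})$ and its reciprocal are bounded in probability.
\end{corollary}

Both results are proved in Appendix~\ref{app:thm}.

\begin{remark}
For a fixed sample, Theorem~\ref{thm} contains the main theorem of \cite{llz}. Its hypotheses give $b:=\lim\log\kappa/\log m>0$ and $\lambda_\cS^{-2}\le Cm^b$, so that
\[
\delta\le\delta/\nu\le|y|\lambda_\cS^{-1/2}/\kappa\le m^{-3b/4+o(1)}.
\]
Apply part (a) with $\eta=\frac12$ and $\rho$ a small power of $m$, and use $\lambda_{\min}(G^\infty)\ge\lambda_\cS\sum_l\kappa^2/\alpha_l^2$ and $\hat\delta/\nu\le\delta/\nu+Cm^{-1/3}$. If $y\ne0$, $\lambda_\cS$ is bounded below and $\kappa\to\infty$, then Corollary~\ref{cor} shows that the exact order of $D_l$ in probability is
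\[
\Big(\frac{\min_{k\in[L+1]}\alpha_k}{\alpha_l}\Big)^2\Big(\frac1\kappa+\frac1{\sqrt m}\Big),\qquad l\in[L+1].
\]
\end{remark}

\begin{remark}\label{rem:example}
The factor $\chi(y)$ cannot be dropped. Lemma~1 of \cite{llz} asserts a lower bound on $\lambda_{\min}(K_1)$ that is uniform in $\eps_1$. This requires linearly independent inputs, since $K_1\to XX^\T$ as $\eps_1\to0$.

The effect can be seen directly. Let $L=1$, $\beta_1=m^{-3}$ and $\beta_2=m^3$, so that $\kappa=m$. Suppose that $y\notin E_1$, and choose $v\perp E_1$ with $v\cdot y\neq0$. As $|\sigma(z)-z|\le Cz^2$, we have $|v\cdot f|\le C|a||W^{[1]}|^2$. This is $O(m^{-3/2})$ as long as the relative changes of both layers are bounded, so the data cannot be fitted lazily.
\end{remark}

\begin{remark}
Let $\beta_l=m^{-\gamma}$ for all $l$, and suppose that $\mu_1\cdots\mu_q\ne0$. For $b=\frac12-\gamma\ge0$, the limit in Corollary~\ref{cor}(i) equals $(L+1)b+(q-1)\min\{0,Lb-\frac12\}$, and for $b<0$ it is negative. Training is therefore polynomially lazy exactly when
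\[
\gamma<\frac12-\frac{q-1}{2(qL+1)} .
\]
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have located the boundary of the lazy regime for fully connected NNs of any fixed depth and arbitrary layerwise scales. The output scale has to be compared with the norm of the labels in the limiting kernel. When that kernel is well conditioned, the hidden layers are lazy exactly if $\hat\kappa\to\infty$. When it degenerates, the boundary shifts by an amount determined by the interpolating polynomials and the Taylor coefficients of the activation.

Three questions remain. Our constants depend on the sample in a way that we have not quantified. We do not know whether the logarithmic factor in the degenerate case is necessary. Finally, beyond the boundary we prove that a hidden layer moves, but not that the loss converges or that the weights condense.

\begin{thebibliography}{99}\small
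\bibitem{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
\bibitem{banerjee} A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Neural tangent kernel at initialization: linear width suffices. UAI, 2023.
\bibitem{barthelme} S. Barthelm\'e, K. Usevich. Spectral properties of kernel matrices in the flat limit. SIAM J. Matrix Anal. Appl. 42, 2021.
\bibitem{boix} E. Boix-Adser\`a, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
\bibitem{bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. Comm. Math. Phys. 325, 2014.
\bibitem{bombari} S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
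\bibitem{chen} Z. Chen, Y. Li, T. Luo, Z. Zhou, Z.-Q. J. Xu. Phase diagram of initial condensation for two-layer neural networks. arXiv:2303.06561.
\bibitem{chizat} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{du} S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
\bibitem{gupta} C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. J. Mach. Learn. Res. 22, 2021.
\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{llz} Y. Li, T. Luo, Q. Zhou. Demystifying lazy training of neural networks from a macroscopic viewpoint. arXiv:2404.04859.
\bibitem{luo} T. Luo, Z.-Q. J. Xu, Z. Ma, Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. J. Mach. Learn. Res. 22, 2021.
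\bibitem{maurey} B. Maurey. Some deviation inequalities. Geom. Funct. Anal. 1, 1991.
\bibitem{mei} S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. Proc. Natl. Acad. Sci. USA 115, 2018.
\bibitem{murray} M. Murray, H. Jin, B. Bowman, G. Mont\'ufar. Characterizing the spectrum of the NTK via a power series expansion. ICLR, 2023.
\bibitem{nguyen} Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
\bibitem{panigrahi} A. Panigrahi, A. Shetty, N. Goyal. Effect of activation functions on the training of overparametrized neural nets. ICLR, 2020.
\bibitem{pinkus} A. Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{yang} G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760.
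\bibitem{yanghu} G. Yang, E. Hu. Tensor programs IV: feature learning in infinite-width neural networks. ICML, 2021.
\bibitem{spectral} G. Yang, J. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813.
\bibitem{zhou} H. Zhou, Q. Zhou, Z. Jin, T. Luo, Y. Zhang, Z.-Q. J. Xu. Empirical phase diagram for three-layer neural networks with infinite width. NeurIPS, 2022.
\bibitem{zhou26} J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764.
\end{thebibliography}

\appendix
\section{Structure of the Gram Matrices}

\subsection{Some Technical Lemmas}
We use two standard facts. First, an $m\times k$ matrix with $k\le m$ and independent $\mathcal N(0,1/m)$ entries has operator norm in $[\frac12,3]$ with probability at least $1-Ce^{-cm}$ \cite{vershynin}. Second, for the standard Gaussian measure in any dimension and any Borel set $A$, one has $\Prob(A)\,\E\exp(\operatorname{dist}(g,A)^2/4)\le1$ \cite{maurey}. Hence, for Borel sets $A$ and $B$,
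\begin{equation}\label{eq:maurey}
\Prob(A)\Prob(B)\le\exp(-\operatorname{dist}(A,B)^2/4).
\end{equation}
The next lemma is classical; see \cite{pinkus}.

\begin{lemma}\label{lem:ridge}
Let $b_1,\dots,b_n$ be nonzero and pairwise non-parallel vectors, and let $\psi:\R\to\R$ be continuous and not a polynomial. If $g\mapsto\sum_iv_i\psi(b_i\cdot g)$ is constant, then $v=0$.
\end{lemma}
\begin{proof}
Fix $i$. Choose $w_1,\dots,w_n$ with $w_j\cdot b_i=1$ for all $j$ and $w_j\cdot b_j=0$ for $j\ne i$. Applying $\partial_{w_1}\cdots\partial_{w_n}$ in the sense of distributions gives $v_i\psi^{(n)}=0$, so $v_i=0$.
\end{proof}

\begin{lemma}\label{lem:lln}
Let $N\ge6Q+8$. Let $g_1,\dots,g_m$ be independent $\mathcal N(0,\Sigma)$ vectors of fixed dimension, with $\|\Sigma-I\|\le Cm^{-1/3}$. Let $\psi$ be measurable with $|\psi(g)|\le C(1+|g|)^{4Q+4}$. Outside a negligible event, $\max_p|g_p|\le\rho$ and
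\[
\frac1m\sum_p\psi(g_p)=\E\psi(g)+O(m^{-1/3}).
\]
\end{lemma}
\begin{proof}
The first claim is a Gaussian tail bound. Replacing $\psi$ by $\psi\mathbf 1_{|g|\le\rho}$ changes its mean by $O(e^{-c\rho^2})$. By Hoeffding's inequality, the truncated average deviates from its mean by more than $m^{-1/3}$ with probability at most $2\exp(-cm^{1/3}\rho^{-8Q-8})\le2e^{-c\rho^2}$. Finally, differentiating the Gaussian density shows that $\E\psi(g_1)$ is a Lipschitz function of $\Sigma$ near $I$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}\label{app:kernel}
\noindent(i). \emph{Choice of $Q$.} Since $\sigma_\eps(z)=\int_0^z\sigma'(\eps x)\,dx$, the map $(\eps,z)\mapsto\sigma_\eps(z)$ extends continuously to $[0,\infty]\times\R$ and is bounded by $C|z|$. Here $\sigma_0$ is the identity, and $\sigma_\infty$ is piecewise linear with two different slopes. For $\eps\in(0,\infty]$, $\sigma_\eps$ is not a polynomial. By dominated convergence, each $K_l$ is continuous on the compact set $[0,\infty]^L$ of scales, and so is the covariance matrix of $\sigma_{\eps_l}(S_{l-1}g)$.

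By induction, each $K_l$ is the Gram matrix of nonzero, pairwise non-parallel vectors. Indeed, if $\eps_l=0$ then $K_l=K_{l-1}$. If $\eps_l>0$, Lemma~\ref{lem:ridge} shows that the covariance matrix is positive definite, and hence so is $K_l$. By compactness, the diagonal entries of all $K_l$ lie in $[c,C]$, and their off-diagonal correlations are at most $1-c$ in absolute value. Choose $Q\ge2$ with $\mu_Q\ne0$ and $(1-c)^Q\le1/(2n)$. Diagonal dominance gives $K_{l-1}^{\odot Q}\succeq cI$, and therefore
\begin{equation}\label{eq:Pfloor}
c\,\bar\eps_l^{\,2Q-2}I\preceq P_l\preceq CI .
\end{equation}

\noindent(ii). \emph{Taylor expansion.} Let $\eps=\eps_l\le1$, let $b_i$ be the rows of $S_{l-1}$, and normalize $v$ by $v^\T P_lv=1$. Write $\phi=\pi+\varrho$, where
\[
\pi(g)=\sum_{k=1}^Q\Big\langle\mu_k\eps^{k-1}\sum_iv_ib_i^{\otimes k},\ g^{\otimes k}\Big\rangle .
\]
The squared norms of these symmetric coefficient tensors sum to $v^\T P_lv=1$. Thus $|\partial^j\pi(g)|\le C(1+|g|)^Q$ for $j\le2$. Also $\Var\pi\ge c$, because the standard deviation is a norm on the polynomials of degree at most $Q$ without constant term.

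The difference between $\sigma''$ and its Taylor polynomial of degree $Q-2$ is at most $C|z|^{Q-1}$ on all of $\R$. This follows from smoothness for $|z|\le1$ and from boundedness of $\sigma''$ for $|z|\ge1$. Integrating twice and using \eqref{eq:Pfloor}, we get
\[
|\partial^j\varrho(g)|\le C\eps^Q|v|(1+|g|)^{Q+1}\le C\eps(1+|g|)^{Q+1},\qquad j=0,1,2.
\]
So $|\partial^j\phi(g)|\le C(1+|g|)^{Q+1}$ for $j\le2$. Moreover, $\Var\phi\ge c$ if $\eps$ is below a small constant $\eps_*$.

\noindent(iii). \emph{The remaining scales.} For $\eps_l\in[\eps_*,\infty]$, step (i) and compactness give $\Var\phi\ge c|v|^2$, while $P_l\asymp I$. For $\eps_l\ge1$ and $j=0,1$, the bound $|\partial^j\phi(g)|\le C|v|(1+|g|)$ is immediate.

In all cases we have shown that $c\,v^\T P_lv\le\Var\phi\le\E\phi^2\le C\,v^\T P_lv$. Since $\E\phi^2=v^\T K_lv$, this proves \eqref{eq:graded} and \eqref{eq:phi}.\qed

\subsection{Proof of Proposition~\ref{prop:init}}\label{app:init}
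All quantities are evaluated at $t=0$, and negligible events are discarded as they arise.

\noindent(i). \emph{Forward pass.} Given $Z_1,\dots,Z_{l-1}$, the rows of $Z_l$ are independent with law $\mathcal N(0,\Sigma_{l-1})$, and $\Sigma_0=I_d$. Lemma~\ref{lem:lln} and \eqref{eq:Phi} give, inductively, $\|Z_l\|_\infty\le\rho$ and $\Sigma_l=I+O(m^{-1/3})$. Applied to the pairs $(Z_{L,p},\xi_p)$, the lemma also bounds $F=\nu H_L^\T\xi/m$. Together with the bound on Gaussian matrices, this proves (I1). For (I2), apply the lemma to the indicators of $|(S_{l-1}g)_i|\le\tau$ for dyadic $\tau\in[m^{-1/3},1]$, and use $(K_{l-1})_{ii}\ge c$.

\noindent(ii). \emph{Conditioning.} Let $\mathcal F$ be generated by $Z_1,\dots,Z_L,\xi$, and let $\Pi_l$ be the orthogonal projection on the column space of $H_l$. For $l\ge2$, given the earlier layers, $V_l(I-\Pi_{l-1})$ is independent of $Z_l$. The later layers depend on $V_l$ only through $Z_l$. We may therefore write
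\[
V_l=V_l\Pi_{l-1}+\widetilde V_l(I-\Pi_{l-1}),\qquad2\le l\le L,
\]
where $V_l\Pi_{l-1}$ is $\mathcal F$-measurable, and the $\widetilde V_l$ have independent $\mathcal N(0,1/m)$ entries and are independent of each other and of $\mathcal F$.

As $Y$ ranges over $\cY$, the columns of $B_l$ span a space of dimension at most $n^2(n+1)$. This space is determined by $\mathcal F$ and $\widetilde V_{l+1},\dots,\widetilde V_L$. Choose a matrix $O_l$, determined by the same variables, with $n^2(n+1)$ orthonormal columns whose span contains it. Then $\mathsf G_{l-1}=\sqrt m\,\widetilde V_l^\T O_l$ is a standard Gaussian matrix independent of $\mathcal F$. Put $\mathsf G_L=\xi$. Every $Y\in\cY$ has the form $\mathsf G_L\mathsf T_L+H_L\mathsf A_L$, and \eqref{eq:back} gives
\begin{equation}\label{eq:cond}
\begin{gathered}
Y_l=\mathsf G_l\mathsf T_l+H_l\mathsf A_l\quad(l\in[L]),\qquad\text{where for }l\ge2,\\
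\mathsf T_{l-1}=\frac{O_l^\T B_l}{\sqrt m},\qquad\mathsf A_{l-1}=\frac1m\Sigma_{l-1}^{-1}\big(Z_l^\T B_l-H_{l-1}^\T\mathsf G_{l-1}\mathsf T_{l-1}\big).
\end{gathered}
\end{equation}
With $\mathsf C_l=B_l^\T B_l/m$, we have $\mathsf T_{l-1}^\T\mathsf T_{l-1}=\mathsf C_l$ and $|\cB_l[Y]|^2=\tr(\mathsf C_l\Sigma_{l-1})$.

\noindent(iii). \emph{Backward pass.} Given $Z_1,\dots,Z_{l-1}$, the pairs $(Z_{l,p},\mathsf G_{l,p})$ are independent centered Gaussian vectors with covariance $\diag(\Sigma_{l-1},I)$. Apply Lemma~\ref{lem:lln} to all products of at most four entries of $\mathsf G_{l,p}$, $Z_{l,p}$, $\Phi_l(Z_{l,p})$ and $\partial\Phi_l(Z_{l,p})$. This is a fixed finite family, so the estimates below hold for all $Y\in\cY$ at once.

The matrix $[\mathsf G_l,H_l]/\sqrt m$ has Gram matrix $I+O(m^{-1/3})$. The rows of $[\mathsf G_l,H_l]$ have norm at most $C\rho^{Q+1}$ and bounded empirical fourth moment. This gives the second sentence of (I3), and also $\|Y_l\|_m\asymp|\mathsf T_l|+|\mathsf A_l|$. Terms that are linear in $\mathsf G_{l,p}$ have mean zero, so
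\begin{equation}\label{eq:C}
\mathsf C_l=\cL_l(\mathsf T_l^\T\mathsf T_l)+\E\big[\partial\Phi_l^\T\mathsf A_l^\T\Phi_l\Phi_l^\T\mathsf A_l\,\partial\Phi_l\big]+O(m^{-1/3}\|Y_l\|_m^2).
\end{equation}
For the same reason, \eqref{eq:cond} gives
\begin{equation}\label{eq:A}
|\mathsf T_{l-1}|\le C\|Y_l\|_m,\qquad|\mathsf A_{l-1}|\le C|\mathsf A_l|+Cm^{-1/3}|\mathsf T_l| .
\end{equation}
Downward induction completes (I3).

Take $Y=\xi v^\T$ with $|v|=1$. Then $\mathsf A_L=0$, so every $\mathsf A_l$ is $O(m^{-1/3})$ by \eqref{eq:A}. By \eqref{eq:C}, $\mathsf C_l=\cL_l\cdots\cL_L(vv^\T)+O(m^{-1/3})$. Now \eqref{eq:trace} gives $|J_lv|^2=\nu^2v^\T S_L^{-1}K^{[l]}S_L^{-1}v+O(m^{-1/3})$. Since $J_{L+1}^\T J_{L+1}=\Sigma_L$, this proves (I4).

For (I5), take $\mathsf T_L=b_1v^\T$ and $\mathsf A_L=b_2vv^\T$ with $b_1^2+b_2^2=1$. By \eqref{eq:C} and \eqref{eq:poincare}, $\tr\mathsf C_L\ge c$. The second term in \eqref{eq:C} is positive semidefinite, so $\tr\mathsf C_l\ge c\tr\mathsf C_{l+1}-Cm^{-1/3}$ for $l<L$. Hence $|\cB_l[Y]|\ge c$. This matrix has rank at most $\max\{n,d\}$, so its operator norm is also bounded below.\qed

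\section{Detailed Proofs on the Dynamics}

\subsection{Proof of Proposition~\ref{prop:length}}\label{app:length}
\noindent(i). \emph{Upper bounds.} Consider times $t'<t$ such that $\|M-M_\infty\|\le\eta_0$ on $[0,t']$. By (I4), small times qualify. The difference $x=r-r^\circ$ solves $\dot x=-M\cK x-(M-M_\infty)u^\circ$ with $x(0)=0$. Lemma~\ref{lem:ode} gives
\begin{equation}\label{eq:compare}
\int_0^{t'}|u-u^\circ|\le Cs(t')\sup_{[0,t']}\|M-M_\infty\|,\qquad\int_0^{t'}|u|\le Cs(t').
\end{equation}
Put $U(t')=\int_0^{t'}u$ and $\bar a^\circ=\nu\xi-\omega_{L+1}H_L^0U$. Since $\frac d{dt}\bar a=-\omega_{L+1}H_Lu$, regularity gives
\begin{equation}\label{eq:aerr}
\|\bar a-\bar a^\circ\|_m\le C\omega_{L+1}\zeta s(t')/\Lambda .
\end{equation}
Here, as everywhere, regularity on an interval is understood with one value of $\Lambda$ for the whole interval; Appendices~\ref{app:ball} and~\ref{app:flat} provide this. We have $\bar a^\circ v^\T\in\cY$ and $\|\bar a^\circ\|_m\le C(\nu+\omega_{L+1}s(t'))$. Regularity and \eqref{eq:aerr} therefore yield, at time $t'$,
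\begin{equation}\label{eq:J}
|J_lv-\cB_l^0[\bar a^\circ v^\T]|\le C\zeta(\nu+\omega_{L+1}s(t'))|v|\quad(l\in[L]),\qquad\|J_{L+1}-J_{L+1}^0\|\le\zeta .
\end{equation}
By (I1), (I3) and $s(t')\le\zeta$, it follows that $\|J_l^0\|\le C$ and $\|J_l-J_l^0\|\le C\zeta$ for all $l$. With (I4), we get $\|M-M_\infty\|\le C\zeta<\eta_0$ if $\zeta_0$ is small. By continuity, every $t'<t$ qualifies.

By \eqref{eq:omega}, $\nu+\omega_{L+1}s\asymp\nu+s$ for $0\le s\le1$. The upper bounds in \eqref{eq:move} now follow from \eqref{eq:flow}, \eqref{eq:compare}, \eqref{eq:J} and (I3).

\noindent(ii). \emph{An almost straight segment.} Assume $s(t)>0$, and let $\tau\in(0,\frac12)$ be a small constant. For $k\ge1$, define $t_k<t$ by $s(t_k)=\tau^ks(t)$. Concavity and $s(0)=0$ give $t_{k+1}\le\tau t_k$. The $n+1$ intervals $(t_{k+1},t_{k-1}]$ with $k=2,4,\dots,2n+2$ are disjoint. Hence one of them contains none of the numbers $1/\lambda_j$. Fix this $k$, and put $s_k=s(t_k)$ and $z=\mathsf Pr(0)$.

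The $j$-th coordinate of $\mathsf PM_\infty u^\circ(t')$ is $\lambda_je^{-\lambda_jt'}z_j$. Call $j$ fast if $\lambda_jt_{k+1}\ge1$. Then
\[
(1-e^{-1})\sum_{j\text{ fast}}|z_j|\le s(t_{k+1})=\tau s_k .
\]
Every other $j$ has $\lambda_jt_k<t_k/t_{k-1}\le\tau$, so its coordinate is constant on $[0,t_k]$ up to a factor $e^\tau$. Define a constant vector $\bar u$ by $(\mathsf PM_\infty\bar u)_j=0$ for fast $j$ and $(\mathsf PM_\infty\bar u)_j=\lambda_jz_j$ otherwise. Then $\int_0^{t_k}|u^\circ-\bar u|\le C\tau s_k$. For small $\tau$, \eqref{eq:s} shows that $w=t_k\bar u$ satisfies $|w|\asymp s_k$. By \eqref{eq:compare}, $\int_0^{t_k}|u-\bar u|\le C(\tau+\zeta)s_k$. Consequently
\begin{equation}\label{eq:straight}
U(t_k)=w+O((\tau+\zeta)s_k),\qquad\int_0^{t_k}Uu^\T=\tfrac12ww^\T+O((\tau+\zeta)s_k^2).
\end{equation}

\noindent(iii). \emph{Lower bounds.} For $l\in[L]$, \eqref{eq:J}, \eqref{eq:straight} and (I3) give
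\[
\frac{V_l^0-V_l(t_k)}{\omega_l}=\cB_l^0\Big[\big(\nu\xi-\tfrac12\omega_{L+1}H_L^0w\big)w^\T\Big]+O\big((\tau+\zeta)s_k(\nu+\omega_{L+1}s_k)\big).
\]
By (I5), the first term on the right has operator norm at least $cs_k(\nu+\omega_{L+1}s_k)$. Similarly,
\[
\frac{V_{L+1}^0-V_{L+1}(t_k)}{\omega_{L+1}}=\frac{H_L^0w}{\sqrt m}+O((\tau+\zeta)s_k),
\]
and the first term has norm at least $cs_k$ by (I1). None of these constants depends on $\tau$ or $\zeta$. Fix $\tau$ and $\zeta_0$ so small that each error is at most half of the main term. Since $s_k\ge\tau^{2n+2}s(t)$, the lower bounds in \eqref{eq:move} follow.\qed

\subsection{Proof of Proposition~\ref{prop:ball}}\label{app:ball}
Constants in this proof may depend on $\lambda_0$. Undo the whitening by setting $\bar Z_l=Z_lS_{l-1}^\T$, $\bar H_l=H_lS_l^\T$ and $\bar Y_l=Y_lS_l^{-1}$. With $\bar B_l=\sigma'(\eps_l\bar Z_l)\odot\bar Y_l$, the recursions become
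\[
\bar Z_l=V_l\bar H_{l-1},\quad\bar H_l=\sigma_{\eps_l}(\bar Z_l),\quad\bar Y_{l-1}=V_l^\T\bar B_l,\quad\cB_l[Y]=\frac1m\bar B_l\bar H_{l-1}^\T .
\]
Let $|V-V^0|\le\varsigma=\tau^3$, with $\tau<\frac12$. The norms $\|V_l\|$, $\|S_L^{-1}\|$ and $\sup|\sigma'|$ are bounded. Hence, for every $Y$,
\[
\|\bar H_l\|_m\le C,\quad\|\bar Z_l-\bar Z_l^0\|_m+\|\bar H_l-\bar H_l^0\|_m\le C\varsigma,\quad\|\bar Y_l\|_m+|\cB_l[Y]|\le C\|Y\|_m .
\]
For small $\varsigma$, this gives the first two regularity conditions, with $\Lambda$ a fixed constant.

For the third, let $\varpi(\tau)=\sup\{|\sigma'(z)-\sigma'(z')|:|z-z'|\le\tau|z'|\}$. This tends to zero with $\tau$, because $\sigma''$ is bounded and $\sigma'$ has limits at $\pm\infty$. By (I2) and Markov's inequality, for $m\ge\tau^{-3}$ all but $Cm\tau$ pairs $(p,i)$ satisfy
\[
|(\bar Z_l^0)_{pi}|\ge\tau\quad\text{and}\quad|(\bar Z_l-\bar Z_l^0)_{pi}|\le\tau^2 .
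\]
At these entries $\sigma'(\eps_l\bar Z_l)$ changes by at most $\varpi(\tau)$. At the others we use the Cauchy--Schwarz inequality and the fourth moment bound in (I3), which applies to the columns of $\bar Y_l^0$ when $Y\in\cY$. This gives
\[
\big\|(\sigma'(\eps_l\bar Z_l)-\sigma'(\eps_l\bar Z_l^0))\odot\bar Y_l^0\big\|_m\le C(\varpi(\tau)+\tau^{1/4})\|Y\|_m .
\]
By downward induction from $\bar Y_L=\bar Y_L^0$, the same bound holds for $\|\bar B_l-\bar B_l^0\|_m$, $\|\bar Y_l-\bar Y_l^0\|_m$ and $|\cB_l[Y]-\cB_l^0[Y]|$. It remains to choose $\tau$ small.\qed

\subsection{Proof of Proposition~\ref{prop:flat}}\label{app:flat}
\noindent(i). \emph{Deterministic estimates.} Let $\mathsf Y_l\in\R^{m\times n^2}$ consist of the $n$ matrices $Y_l$ obtained from $Y=\bar av^\T$ as $v$ runs through the standard basis. List the forward and backward matrices in the order in which they are computed:
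\[
(\Psi_1,\dots,\Psi_{2L})=(Z_1,\dots,Z_L,\mathsf Y_L,\dots,\mathsf Y_1).
\]
Let $V,V'$ be two parameters all of whose layers have operator norm at most $4$, and let $R\ge\log m$. If $\|Z_l\|_\infty,\|Z_l'\|_\infty\le R$, then \eqref{eq:Phi} and the mean value theorem, applied row by row, give
\begin{align*}
\|H_l\|_m&\le CR^{Q+1},&\|H_l-H_l'\|_m&\le CR^{Q+1}\|Z_l-Z_l'\|_m,\\
\|B_l\|_m&\le CR^{Q+1}\|Y_l\|_m,&\|B_l-B_l'\|_m&\le CR^{Q+1}\big(\|Y_l-Y_l'\|_m+\|Y_l'\|_\infty\|Z_l-Z_l'\|_m\big).
\end{align*}
Put $R_0=\rho^{Q+2}$. On $\Omega_0$, (I1) and (I3) give $\|\Psi_j^0\|_\infty\le R_0$ for all $j$, and $\|Y_l^0\|_\infty\le R_0\|Y\|_m$ for $Y\in\cY$. Iterating the four inequalities through the layers gives a constant $k\ge1$, depending only on $L$ and $Q$, with the following properties.
\begin{enumerate}
\item[(P1)] If $\|\Psi_i\|_\infty,\|\Psi_i'\|_\infty\le R$ for all $i<j$, then $\|\Psi_j\|_m\le R^k$ and $\|\Psi_j-\Psi_j'\|_m\le R^k|V-V'|$.
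\item[(P2)] If these bounds hold for all $i\le2L$, then $|F-F'|$, $\|J_l-J_l'\|$ and $\|M-M'\|$ are at most $R^k|V-V'|$.
\item[(P3)] On $\Omega_0$, if $R\ge R_0$, $\max_l\|Z_l\|_\infty\le R$ and $|V-V^0|\le R^{-3k}$, then $V$ is $R^{-k}$-regular with $\Lambda=R^k$.
\end{enumerate}
For (P3), take $V'=V^0$. Then $\|H_L-H_L^0\|_m\le R^k|V-V^0|$, and $|\cB_l[Y]-\cB_l^0[Y]|\le R^k|V-V^0|\,\|Y\|_m$ for $Y\in\cY$.

Define $R_j=R_{j-1}^{3k}$ for $j\in[2L]$, and from now on let $R=R_{2L}$. This is a fixed power of $\rho$. We fix $N\ge6Q+8$ so that $\rho^N\ge R^{4k}$. Then $m^{-1/4}\le\delta_*\le R^{-4k}$.

For $t<T$, let $\Omega_t$ be the set of initializations in $\Omega_0$ for which $\|\Psi_j\|_\infty\le R_j$ on $[0,t]$ for all $j$. Consider a trajectory starting in $\Omega_t$. As long as $|V-V^0|\le R^{-3k}$, it is $\zeta$-regular by (P3). Proposition~\ref{prop:length} and \eqref{eq:T} then give $|V-V^0|\le C\delta_*<R^{-3k}$. By continuity, the trajectory is $\zeta$-regular on $[0,t]$, and there
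\begin{equation}\label{eq:good}
\|V_l\|\le4,\qquad\|J_l\|\le C,\qquad\|M-M_\infty\|\le\eta_0,\qquad M\succeq cI,\qquad\int_0^t|u|\le C\delta_*,
\end{equation}
provided $\zeta_0$ was chosen small enough. It therefore suffices to show that the complement of $\bigcap_{t<T}\Omega_t$ is negligible.

\noindent(ii). \emph{The flow is Lipschitz on $\Omega_t$, uniformly in $t$.} Take two trajectories $V,V'$ starting in $\Omega_t$. Put $\Delta_0=|V(0)-V'(0)|$ and $\Delta=\sup_{[0,t]}|V-V'|$. The difference $x=r-r'$ solves $\dot x=-M\cK x-(M-M')u'$. By (P2) with radius $R_0$, we have $|x(0)|\le R_0^k\Delta_0$. Lemma~\ref{lem:ode}, (P2) and \eqref{eq:good} give
\[
\int_0^t|u-u'|\le C(R_0^k\Delta_0+R^k\delta_*\Delta).
\]
Since $\dot V_l-\dot V_l'=-\omega_lJ_l(u-u')-\omega_l(J_l-J_l')u'$, we obtain $\Delta\le C(R_0^k\Delta_0+R^k\delta_*\Delta)$. As $R^k\delta_*\to0$,
\begin{equation}\label{eq:lip}
\Delta\le CR_0^k\Delta_0 .
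\end{equation}
Note that this constant involves only $R_0$, and none of the larger radii.

\noindent(iii). \emph{No row is large at a fixed time.} Let $\Xi=(\sqrt mV_1^0,\dots,\sqrt mV_L^0,\xi)$. This is a standard Gaussian vector, and $\sqrt m\Delta_0\le|\Xi-\Xi'|$. Fix $t<T$, $j\in[2L]$ and $p\in[m]$, and consider the following sets of values of $\Xi$:
\[
A=\Omega_t\cap\{|\Psi_{j,p}(t)|\le R_{j-1}^k\},\qquad B=\Omega_t\cap\{|\Psi_{j,p}(t)|>R_j/2\}.
\]
On $\Omega_t$, (P1) gives $\|\Psi_j(t)\|_m\le R_{j-1}^k$, so at least one row of $\Psi_j(t)$ has norm at most $R_{j-1}^k$. Relabeling the neurons of the relevant layer preserves the law of $\Xi$, commutes with the flow, preserves $\Omega_t$, and permutes these rows. Hence
\[
\Prob(A)\ge\Prob(\Omega_t)/m\ge\Prob(B)/m .
\]
For $\Xi\in A$ and $\Xi'\in B$, (P1) and \eqref{eq:lip} give
\[
\tfrac12R_{j-1}^{3k}-R_{j-1}^k\le\sqrt m\,\|\Psi_j(t)-\Psi_j'(t)\|_m\le CR_{j-1}^{2k}|\Xi-\Xi'| .
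\]
Thus $\operatorname{dist}(A,B)\ge c\rho$, and \eqref{eq:maurey} yields
\begin{equation}\label{eq:B}
\Prob(B)^2\le m\,\Prob(A)\Prob(B)\le me^{-c\rho^2}.
\end{equation}

\noindent(iv). \emph{All times.} By Assumption~\ref{ass:scale} and \eqref{eq:floor}, the eigenvalues of $\cK$ lie in $[m^{-C},m^C]$, and $|r(0)|\le m^C$ on $\Omega_0$. On $\Omega_t$, \eqref{eq:good} gives $\frac d{dt}(r^\T\cK r)=-2u^\T Mu\le-m^{-C}r^\T\cK r$ up to time $t$. Hence, for a constant $C_1$,
\[
|\dot V(t')|\le C|u(t')|\le m^{C_1}\exp(-t'/m^{C_1}),\qquad t'\le t .
\]
Divide $[0,T)$ into at most $m^{2C_1+1}+1$ deterministic intervals $[t_i,t_{i+1})$, on each of which the last function has integral at most $1/m$.

Suppose that a trajectory starting in $\Omega_0$ reaches $\|\Psi_j\|_\infty=R_j$ for some $j$ before time $T$. Let $t^*\in[t_i,t_{i+1})$ be the first such time. The initialization belongs to $\Omega_{t^*}\subset\Omega_{t_i}$, and (P1) gives
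\[
\|\Psi_j(t^*)-\Psi_j(t_i)\|_\infty\le\sqrt mR^k/m\le1 .
\]
So some row of $\Psi_j(t_i)$ has norm greater than $R_j/2$. By \eqref{eq:B} and a union bound over $i$, $j$ and $p$, this event is negligible. The complement of $\Omega_0$ is negligible as well.\qed

\subsection{Proof of Theorem~\ref{thm} and Corollary~\ref{cor}}\label{app:thm}
\begin{proof}[Proof of Theorem~\ref{thm}]
By \eqref{eq:Minf}, we can fix $\zeta\le\zeta_0$ so small that the bound $\|M-M_\infty\|\le C\zeta$ of Proposition~\ref{prop:length} implies $(1-\eta)M_\infty\preceq M\preceq(1+\eta)M_\infty$. We claim that, outside a negligible event, $s(T)\le\zeta$ and the trajectory is $\zeta$-regular on $[0,T)$.

Suppose first that $\lambda_{\min}(K)\ge\lambda_0$. Take $\varsigma$ from Proposition~\ref{prop:ball}, and let $m^{-1/4}\le\delta_*\le c\min\{\zeta,\varsigma\}$ with $c$ small. On $\Omega_0$, \eqref{eq:T} gives $s(T)\le\zeta$. As long as $t<T$ and $|V-V^0|\le\varsigma$, Propositions~\ref{prop:ball} and~\ref{prop:length} give $|V-V^0|\le C\delta_*<\varsigma$. The claim follows by continuity. This covers the version of the theorem with constant $\delta_*$. By \eqref{eq:floor}, it also covers $\delta_*=\rho^{-N}$ when some $\eps_l\ge1$. In the remaining case, the claim follows from Proposition~\ref{prop:flat} and \eqref{eq:T}.

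Now apply Proposition~\ref{prop:length} with $t=T$. By (I1), $D_l\asymp\sup_{t\ge0}|V_l-V_l^0|$ for $l\in[L]$, and $D_{L+1}\asymp\nu^{-1}\sup_{t\ge0}|V_{L+1}-V_{L+1}^0|$. If $\delta\le\delta_*$, then $T=\infty$ and $s(T)\asymp\hat\delta$. In this case \eqref{eq:gram} gives \eqref{eq:stable}, then \eqref{eq:loss} gives \eqref{eq:decay}, and \eqref{eq:move} gives \eqref{eq:rates}. If $\delta>\delta_*$, then $s(T)\ge c\delta_*$, and \eqref{eq:move} gives (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\rho=\log m$. Given the hidden layers, $r(0)$ is Gaussian, with mean of norm $\delta$ and covariance $\nu^2\Sigma_L^0/m$. Since $\Sigma_L^0\to I$ in probability, the ratio $\hat\delta/(\delta+\nu m^{-1/2})$ and its reciprocal are bounded in probability.

By Proposition~\ref{prop:labels}, $\delta\asymp1/(\hat\kappa\chi(y))$ and $\delta/\nu\asymp1/(\kappa\chi(y))$. In (i) the limits exist, because each $\chi_k^2$ is a polynomial in $\bar\eps_1,\dots,\bar\eps_L$ with nonnegative coefficients. In (ii) we have $\chi(y)\asymp1$. Call a sequence \emph{small} if it is $O(m^{-b})$ for some $b>0$ in case (i), and if it tends to zero in case (ii). We use $\delta_*=(\log m)^{-N}$ in (i) and the constant $\delta_*$ in (ii).

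If $\delta$ is small, Theorem~\ref{thm}(a) applies, and $\hat\delta\le\delta+C\nu m^{-1/3}$ shows that $D_1,\dots,D_L$ are small. If $\delta/\nu$ is small, then so are $\delta$ and $D_{L+1}$.

Conversely, suppose that $\delta$ is not small. Then $\delta\ge m^{-o(1)}$ in (i), and $\delta$ is bounded below along a subsequence in (ii). For these $m$, parts (a) and (b) of the theorem together give
\[
\max_{l\in[L]}D_l\ge c\min\{\delta-Cm^{-1/3},\delta_*\}^2
\]
with probability tending to one, and this bound is not small. Finally, suppose that $\delta$ is small but $\delta/\nu$ is not. Then, for all large $m$ in (i) and along a subsequence in (ii), the ratio $\delta/\nu$ obeys the same lower bounds and $\nu<1$. Hence $\omega_{L+1}=1$, and \eqref{eq:rates} gives $D_{L+1}\ge c(\delta/\nu-Cm^{-1/3})$, which is not small.
\end{proof}

\end{document}
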